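# Optimal Predictive Codes for Gaussian and Weakly Dependent Sensory Dynamics Are Linear–Nonlinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensory neurons have been modeled as units that apply a nonlinearity to a leading singular function of the stochastic Koopman operator (SKO). This architecture comes from a spectral relaxation. We prove that the unrelaxed problem selects it in two settings. For stable, nondegenerate Ornstein–Uhlenbeck processes, every maximally coherent $k$-way partition and every optimal $k$-symbol information bottleneck code depends on at most $k-1$ leading singular directions. We then allow non-Gaussian, irreversible and partially observed dynamics. We assume that trajectories form a binary Markov random field with bounded degree, conditional probabilities bounded below, and a Poincaré inequality under every conditioning. With accuracy uniform in the dimension, a subdominant singular function whose singular value is not small is then a weighted sum of local features. The bottleneck optimum over all $k$-symbol codes is approached by functions of $k-1$ such sums and boundedly many single inputs. When compression has a positive price, every nearly optimal code is close to this form. Among informative codes in which no input is influential, the single inputs drop out, and the conclusion also holds for coherence.

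---

The linear–nonlinear (LN) model describes a sensory neuron as a few weighted sums followed by a static nonlinearity. Pughe-Sanford et al. [1] proposed a normative origin for it. In their account, a neuron reports membership in a *coherent set*, a group of stimuli with a shared future or past, by thresholding a singular function of the SKO. For Ornstein–Uhlenbeck (OU) dynamics that function is linear.

Two steps separate this proposal from a proof of optimality. First, singular functions solve only a relaxation of the partition problem. The best partition could in principle use every stimulus dimension. Second, for nonlinear dynamics the singular functions are computed in a chosen feature basis. There is no guarantee that a basis of manageable size contains them.

We settle the first point for Gaussian stimuli and any number of output symbols. Every optimal $k$-symbol code discards all but $k-1$ linear projections, and those it keeps are leading singular directions. The statement is exact, and it covers both coherence and predictive information.

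We settle the second point for a class of locally interacting nonlinear systems. As such a system grows, its SKO splits into a part carried by single inputs and an independent OU part. The leading directions of the OU part are sums of local features. The Gaussian result then transfers, and nearly optimal codes have a complexity that does not grow with the number of inputs.

Section 1 places these results among earlier work, and Section 2 defines the objectives. Sections 3 and 4 state the theorems for OU and nonlinear dynamics. Section 5 draws consequences for neurons. All proofs are in the Supplement.

## 1 Related Work

Coherent sets and their spectral relaxation are developed in [2]. Recent work extends the OU calculation of [1] to saddles [3], but it concerns singular functions rather than optimal codes. With continuous outputs, the Gaussian information bottleneck reduces to canonical correlation analysis (CCA) [4]. With two symbols, half-spaces maximize Gaussian coherence [5] and information [6].

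Closest to Theorem 1 is the result of Heilman and Tarter [7]: for *isotropic* Gaussian noise, the most stable $k$-partition is $(k-1)$-dimensional. We borrow the idea of testing optimality against translations from that work and from [8]. We allow arbitrary canonical correlations, information objectives and stochastic codes, and we identify the directions used. An analogous statement for $k$-means appears in [9]. The optimal shapes within this subspace are a separate question, and the Plurality is Stablest conjecture about them has recently been disproved [10].

For independent inputs, invariance principles [11, 12] reduce low-influence codes to Gaussian ones. Dimension reduction [13] then gives bounds that depend on the accuracy. For dependent inputs, Koehler et al. [14] proved influence inequalities, and Chandrasekaran et al. [15] proved a low-degree approximation theorem that we use. Minlos [16] constructed a slow "one-particle" subspace for lattice Glauber dynamics at high temperature. Theorem 2 is a nonperturbative counterpart for singular functions on arbitrary bounded-degree graphs. Our Gaussian limit adapts the polynomial decomposition of De and Servedio [17] and Chatterjee's small-Hessian criterion [18].

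## 2 Predictive codes and coherent partitions

Let $X$ be the observed past and $Y$ the future. The SKO and its adjoint are
$$\mathcal Kg=\mathbb E[g(Y)\mid X],\qquad \mathcal K^\dagger f=\mathbb E[f(X)\mid Y].$$
Their singular values are $1=\lambda_0\ge\lambda_1\ge\cdots$, with normalized predictive singular functions $v_i(X)$. Unlabeled norms of functions are $L^2$ norms.

A *$k$-symbol code* is a map $f$ from $X$ to probability vectors of length $k$. It emits the symbol $S=a$ with probability $f_a(X)$. It is a *partition* if it is deterministic. We fix positive symbol frequencies $\rho=\mathbb Ef$ and consider two objectives:
$$\mathcal I(f)=I(S;Y)-\theta\,I(S;X),\qquad 0\le\theta<1,$$
$$\mathcal C(f,g)=\sum_{a=1}^k\frac{\mathbb E[f_a(X)g_a(Y)]}{\rho_a}-1,\qquad \mathbb Ef=\mathbb Eg=\rho .$$
The first is the information bottleneck, with $\theta$ the price of compression. The second is the $k$-way form of the coherence objective, Eq. (4) of [1]. Constant codes score zero on both.

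A code that is optimal with free frequencies is also optimal for its own frequencies, so fixing $\rho$ loses nothing. Exchanging $X$ and $Y$ turns each statement about prediction into one about retrospection.

## 3 Optimal codes for Ornstein–Uhlenbeck processes

Let $X,Y\in\mathbb R^n$ be jointly Gaussian. In canonical coordinates each is standard Gaussian and $\mathbb E[X_iY_j]=\lambda_i\delta_{ij}$. In this section $\lambda_i$ denotes these canonical correlations. For a stationary, stable OU process with nondegenerate noise, the coordinates are the projections onto the singular vectors of [1], and $0<\lambda_i<1$.

**Theorem 1.** *Suppose $1>\lambda_1\ge\dots\ge\lambda_n>0$. Both $\mathcal I$ and $\mathcal C$ attain their maxima. Every maximizer $f$ depends on $X$ only through its projection onto*
$$E=\operatorname{span}\{\mathbb E[f_a(X)\,X]:1\le a\le k\}.$$
*This space has dimension $d\le k-1$ and is spanned by singular vectors for $\lambda_1,\dots,\lambda_d$. Maximizers of $\mathcal C$, and of $\mathcal I$ with $\theta=0$, are partitions. For $\mathcal C$, the partition $g$ is the same function of $Y$ as $f$ is of $X$.*

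The proof translates the code in stimulus space (see the Supplement, Section 1). Preserving the frequencies to first order imposes only $k-1$ conditions on the direction of translation. Any admissible translation that changes the code improves it at second order.

## 4 Optimal codes for nonlinear dynamics

We describe a trajectory by spins $Z\in\{\pm1\}^V$, where $V$ indexes units and times. For a function $f$ of the spins, let $D_vf=f-\mathbb E[f\mid Z_{V\setminus v}]$. Call the field *weakly dependent*, with parameters $(\Delta,b,\kappa)$, if the following hold.

1. There is a graph on $V$ of degree at most $\Delta$ such that the law of $Z_v$, given all other spins, depends only on the neighbors of $v$.
2. Both values of $Z_v$ have conditional probability at least $b>0$.
3. For every $U\subset V$ and every $f$,
$$\mathbb E\operatorname{Var}(f\mid Z_{V\setminus U})\le\kappa\sum_{v\in U}\|D_vf\|^2. \tag{1}$$

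Given the first two conditions, the third follows from spectral independence [19], and in particular from Dobrushin's condition. We take $X=Z_I$ and $Y=Z_J$ for arbitrary disjoint sets $I,J\subset V$. The other spins are hidden. Neither stationarity nor reversibility is assumed, and $X$ may be a lag vector.

One example is a network whose units update independently according to
$$\mathbb P[Z_{i,t+1}=\pm1\mid Z_{\cdot,t}]\propto\exp\Big(\pm\big(\beta_i+\textstyle\sum_jW_{ij}Z_{j,t}\big)\Big). \tag{2}$$
Here $W$ is sparse and may be asymmetric. Biases and self-couplings may have any bounded size, provided the cross-couplings are small enough (see the Supplement, Section 6).

An *$r$-local sum* is a constant plus a linear combination of the features $\prod_{v\in\gamma}X_v$, where $\gamma\subset I$ has graph diameter at most $r$. For fixed $r$ there are $O(|I|)$ such features.

**Theorem 2.** *For every $\varepsilon>0$ there is $r=r(\varepsilon,\Delta,b,\kappa)$ with the following property. In any weakly dependent field, every singular function $v_i$ with $\lambda_i\ge\lambda_1^2+\varepsilon$ is within $\varepsilon$ of an $r$-local sum.*

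We also show that $\lambda_1$ is bounded away from one. Hence past–future CCA on local features recovers $\lambda_1$ to any fixed accuracy, with a number of features linear in the dimension.

An *LN code of order $r$* is a code of the form
$$\Phi(s_1,\dots,s_{k-1},X_{v_1},\dots,X_{v_j}),\qquad j\le r,$$
where the $s_i$ are $r$-local sums of norm at most one and $\Phi$ is $r$-Lipschitz. The code is *pure* if $j=0$. The *influence* of an input is the $L^2$ change in $f$ when that input is flipped.

**Theorem 3.** *Fix $\Delta,b,\kappa,k,\rho,\theta$, and consider weakly dependent fields and codes with frequencies $\rho$.*

*(a) For every $\varepsilon>0$ there are $r$ and $\delta>0$, independent of the field, such that some LN code of order $r$ scores at least $\max\mathcal I-\varepsilon$. If $\theta>0$, every code scoring at least $\max\mathcal I-\delta$ is within $\varepsilon$ of an LN code of order $r$.*

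*(b) Along a sequence of fields, call codes $f_N$ distributed if their largest influence tends to zero. Suppose that $f_N$ is distributed, that $\liminf\mathcal I(f_N)>0$, and that $\mathcal I(f_N)\ge\mathcal I(f_N')-o(1)$ for every distributed $f'_N$. Then for every $\varepsilon>0$ there is $r$ such that, for all large $N$, $f_N$ is within $\varepsilon$ of a pure LN code of order $r$. The same holds for pairs $(f_N,g_N)$ and the objective $\mathcal C$.*

The maximum in (a) is over all codes. In (b), a diagonal argument shows that asymptotically optimal distributed codes exist along a subsequence. In both parts, the number $k-1$ of sums does not depend on the accuracy.

## 5 Optimal coding perspective on neurophysiology

**Triggered averages.** Under the Gaussian ensemble for which a code is optimal, its symbol-triggered averages span all of its relevant features. For a binary neuron optimized on its own, spike-triggered covariance should reveal no further feature.

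**Filters and rectification.** In Theorem 1, firing rates and the price of compression affect the nonlinearity and the number of filters. They do not affect the ranking of the filters. A rule that learns filters by CCA, without feedback from the rectified output, therefore loses nothing.

**Local subunits.** Theorems 2 and 3 support a two-stage architecture in which upstream cells or dendritic branches compute local nonlinear features and a few cells sum them.

## 6 Discussion

For Gaussian stimuli, projection onto leading singular directions is an exact reduction of the coding problem. For weakly dependent stimuli, a corresponding reduction holds to any fixed accuracy, uniformly in the dimension.

**Open issues:**

*(i) Rates.* Theorems 2 and 3 use compactness and give no explicit bound on $r$.

*(ii) Unrestricted coherence.* For non-Gaussian fields we treat $\mathcal C$ only among distributed codes.

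*(iii) Strong dependence.* We do not cover unstable dynamics or fields that violate (1).

---

# Supplement

## 1 Translating an optimal code

We prove a more general form of Theorem 1, which Section 5 will need.

Let $x,y$ be standard Gaussian processes indexed by a separable Hilbert space $\mathcal O$. Assume they are jointly Gaussian, with injective cross-covariance $\Lambda$ satisfying $0\preceq\Lambda\preceq\lambda<1$. Let $(\sigma,\sigma')$ be any pair of *side variables* independent of $(x,y)$. Put $X=(x,\sigma)$ and $Y=(y,\sigma')$, and define
$$\mathcal S(f)=\mathbb E\psi(\mathcal K^\dagger f)-\theta\,\mathbb E\psi(f),\qquad \psi(u)=\sum_a\psi_a(u_a).$$
We allow $\psi_a(s)=s\log s-s$, for which $\mathcal S-\mathcal I$ is constant, and $\psi_a(s)=s^2/\rho_a$.

**Proposition S1.** *Let $f$ maximize $\mathcal S$ among codes with frequencies $\rho$, and let $u=\mathcal K^\dagger f$. In the entropy case assume $\mathbb E\log(1/u_a)<\infty$ for all $a$. Let $E=\operatorname{span}\{\mathbb E[f_ax]\}$. Then:*

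- *$\dim E\le k-1$ and $\Lambda E=E$;*
- *every eigenvalue of $\Lambda|_E$ is at least $\|\Lambda|_{E^\perp}\|$;*
- *$f^*=\mathbb E[f\mid x_E,\sigma]$ satisfies $\mathcal K^\dagger f^*=u$;*
- *$f=f^*$ if $\theta>0$ or if there are no side variables.*

*Proof.* Write $g=\nabla\psi(u)$ and $h=\mathcal Kg$. Directions $w$ are taken in the dense subspace of $\mathcal O$ with spectral support bounded away from zero. We use $\partial_w\mathcal K=\mathcal K\partial_{\Lambda w}$.

*Step 1: integrability.* Gaussian integration by parts expresses $\partial_w^ju_a$ as the conditional mean of $f_a$ times a degree-$j$ polynomial in a Gaussian. Since $0\le f_a\le1$,
$$|\partial_w^ju_a|\le C_j|w|^j\,u_a\log^{j/2}(e/u_a).$$
Set $\eta_a=\log(e/u_a)$ in the entropy case and $\eta_a=1$ otherwise. Then $g_a$ and its first two derivatives are $O(\eta_a)$, and bounded shifts change $\eta_a$ by a bounded factor. The same holds for $h_a$ with $\mathcal K\eta_a$ in place of $\eta_a$. For any $W\in L^2$, conditional Cauchy–Schwarz gives
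$$\mathbb E[f_a(\mathcal K\eta_a)|W|]\le\mathbb E\big[\eta_au_a^{1/2}(\mathcal K^\dagger W^2)^{1/2}\big]\le C\|W\|.$$
These bounds justify the expansions and integrations by parts below.

*Step 2: first-order condition.* Let $\ell(f')=\mathbb E[f'\cdot h-\theta\psi(f')]$ and $u'=\mathcal K^\dagger f'$. Then
$$\mathcal S(f')-\mathcal S(f)=\ell(f')-\ell(f)+\mathbb E[\psi(u')-\psi(u)-g\cdot(u'-u)], \tag{S1}$$
and the last integrand is nonnegative. So $f$ maximizes $\ell$ at frequencies $\rho$.

Let $\mathcal V(\rho')$ be the maximum of $\ell$ at frequencies $\rho'$. It is finite and concave, and it is attained by weak compactness. For any supergradient $\nu$ of $\mathcal V$ at $\rho$, the vector $f(X)$ almost surely attains
$$m=\max_{q}\,[q\cdot(h-\nu)-\theta\psi(q)],$$
where $q$ ranges over probability vectors. The function $m$ is locally Lipschitz on finite-dimensional slices. The envelope theorem gives $\partial_wm=f\cdot\partial_wh$ almost everywhere.

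*Step 3: translation.* Let $f_t=f(x+tw,\sigma)$ and $e_t=\exp(t\langle x,w\rangle-t^2|w|^2/2)$. A Gaussian change of variables gives
$$\ell(f_t)-\ell(f)-\nu\cdot(\mathbb Ef_t-\rho)=\int_0^t\mathbb E[(f\cdot\partial_wh)\,e_s]\,ds+\mathbb E\big[f\cdot(h(x-tw)-h(x))\,e_t\big].$$
Expanding the right side yields
$$-\tfrac12t^2B(w,w)+o(t^2),\qquad B(w,w')=\mathbb E\big[f\cdot(\langle x,w\rangle\partial_{w'}h-\partial_w\partial_{w'}h)\big]. \tag{S2}$$
The form $B$ is symmetric, because
$$\mathbb E[\langle x,w\rangle\partial_{w'}m]=\mathbb E[(\langle x,w\rangle\langle x,w'\rangle-\langle w,w'\rangle)m].$$

Define the bounded positive semidefinite form
$$G(w,w')=\sum_a\mathbb E[\psi_a''(u_a)\,\partial_wu_a\,\partial_{w'}u_a].$$
Use the identity $\mathbb E[f\langle x,w\rangle\mid Y]=\langle y,\Lambda w\rangle u+\partial_{(\Lambda^{-1}-\Lambda)w}u$ and integrate by parts in $y$. This gives
$$B(w,w')=G(\Lambda w,\Lambda w')+G((\Lambda^{-1}-\Lambda)w,\Lambda w')=G(\Lambda^{-1}w,\Lambda w').$$
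Symmetry of $B$ now shows that $G$ commutes with $\Lambda^2$, and hence with $\Lambda$. Therefore $B=G$.

*Step 4: second-order condition.* Let $w\perp E$, so that $\mathbb Ef_t=\rho+t^2\zeta+O(t^3)$ for some $\zeta$. Choose the supergradient $\nu$ with
$$\mathcal V(\rho-s\zeta)=\mathcal V(\rho)-s\,\nu\cdot\zeta+o(s)\quad\text{as }s\downarrow0.$$
Fix a large $M$. Mix $f_t$ with weight $1-Mt^2$ and a maximizer of $\ell$ with weight $Mt^2$. Choose the frequencies of the latter so that the mixture $f'$ has frequencies $\rho$. These frequencies tend to $\rho-\zeta/M$. Concavity of $\ell$ and (S2) give
$$\liminf_{t\to0}\frac{\ell(f')-\ell(f)}{t^2}\ge-\tfrac12G(w,w)+\nu\cdot\zeta+M\big(\mathcal V(\rho-\zeta/M)-\mathcal V(\rho)\big).$$
Also $\mathcal K^\dagger f_t=u(y+t\Lambda^{-1}w,\sigma')$, so $(u'-u)/t\to\partial_{\Lambda^{-1}w}u$. Apply Fatou's lemma in (S1) and let $M\to\infty$. Optimality gives
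$$\lambda^{-2}G(w,w)\le G(\Lambda^{-1}w,\Lambda^{-1}w)\le G(w,w).$$
Hence $Gw=0$. Such $w$ are dense in $E^\perp$, so $\operatorname{ran}G\subset E$.

The function $u$ depends on $y$ only through the $\Lambda$-invariant space $\operatorname{ran}G$. That space therefore contains $\mathbb E[u_ay]=\Lambda\mathbb E[f_ax]$, and so it equals $E$. The relation $\sum_a\mathbb E[f_ax]=0$ gives $\dim E\le k-1$.

It follows that $\mathcal K^\dagger f^*=u$, and $f^*$ is optimal by Jensen's inequality. If $\theta>0$, strict convexity gives $f=f^*$. Without side variables, injectivity of $\mathcal K^\dagger$ gives the same conclusion.

*Step 5: leading directions.* Suppose a unit eigenvector $w\in E$ has eigenvalue $s$, and a unit vector $w'\perp E$ has $s'=\langle w',\Lambda w'\rangle>s$. Let $f^*$ read the coordinate $w'$ in place of $w$. Let $u'$ be its conditional mean given $\sigma'$ and the corresponding coordinates of $y$.

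After relabeling, $u$ is obtained from $u'$ by Gaussian smoothing with correlation $s/s'$ in that coordinate. Since $u$ depends on this coordinate, so does $u'$. Strict Jensen gives $\mathbb E\psi(u')>\mathbb E\psi(u)$. Conditioning on all of $Y$ can only raise the score, which contradicts optimality. ∎

**Proof of Theorem 1.** The set of codes is weakly compact, $\mathcal K^\dagger$ is compact, and the cost is convex. Hence maximizers exist. The bound $u_a(y)\ge ce^{-C|y|^2}$ gives the integrability needed in Proposition S1.

For coherence, identify functions of $x$ with functions of $y$. Then $\mathcal K=\mathcal K_{1/2}^2$, where $\mathcal K_{1/2}$ has cross-covariance $\Lambda^{1/2}$. Let $\mathcal S$ be the quadratic score for $\mathcal K_{1/2}$ with $\theta=0$. We have
$$\mathcal C(f,g)+1=\tfrac12\mathcal S(f)+\tfrac12\mathcal S(g)-\sum_a\frac{\|\mathcal K_{1/2}(f_a-g_a)\|^2}{2\rho_a}.$$
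So an optimal pair has $f=g$, and $f$ maximizes $\mathcal S$.

When $\theta=0$, the score is strictly convex in $f$. On a nonatomic space, a nondeterministic code is the midpoint of two distinct codes with the same frequencies. Maximizers are therefore partitions. ∎

The arguments for coherence and determinism hold for any $\mathcal O\ne0$ without side variables.

## 2 Polynomials of a weakly dependent field

Write $\chi_\alpha=\prod_{v\in\alpha}z_v$, and let $\partial_v$ be the derivative of a multilinear polynomial. Then $D_vf=(z_v-\mathbb E[Z_v\mid Z_{V\setminus v}])\,\partial_vf$, so $\|D_vf\|\asymp\|\partial_vf\|$. Define
$$H_U=\sum_{v\in U}D_v,\qquad H=H_V,\qquad \mathcal E(f)=\langle f,Hf\rangle,\qquad \mathsf R_U=\mathbb E[\,\cdot\mid Z_{V\setminus U}].$$
Let $B(\alpha,R)$ be the $R$-neighborhood of $\alpha$. Constants may depend on $\Delta,b,\kappa$ and on fixed degrees and radii, but never on the field. Conditioning on spins preserves weak dependence, as does taking two independent copies.

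**Lemma S2.** *Let $p$ have degree at most $d$.*

*(a) $\|H_Up\|\le(\Delta+1)d\|p\|$. For coefficients in any normed space, $\|H_Up\|\le C_d\|p\|$.*

*(b) $\|p\|^2\asymp\sum_\alpha(\mathbb E\partial_\alpha p)^2$. On a family of sets closed under taking subsets, the numbers $\mathbb E\partial_\alpha p$ can be prescribed freely by a polynomial with monomials in that family.*

*(c) For a centered symmetric matrix-valued function $M$, put $\Gamma=\sum_v(\partial_vM)^2$. Then $\mathbb E\operatorname{tr}M^4\le C\,\mathbb E\operatorname{tr}\Gamma^2$. Moreover $\|p\|_{L^j}\le C_{d,j}\|p\|$ for every $j<\infty$.*

*(d) For each $\varepsilon>0$ there is a real polynomial $P$ with $P(0)=1$, independent of the field and of $U$, such that $\|P(H_U)p-\mathsf R_Up\|\le\varepsilon\|p\|$.*

*(e) Suppose $\varphi$ depends only on a set $\alpha$ of at most $d$ spins, and $F$ does not depend on $B(\alpha,R)$. Then $|\operatorname{Cov}(\varphi,F)|\le\varepsilon_d(R)\|\varphi\|\|F\|$, where $\varepsilon_d(R)\to0$.*

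*Proof.* (a) Split $U$ into $\Delta+1$ sets $U'$ containing no adjacent sites. Given the other spins, those in $U'$ are independent, and $H_{U'}$ multiplies each orthogonal degree-$j$ component by $j$. This proves the first bound. For the second, $s^{H_{U'}}p$ is a polynomial in $s$ of degree at most $d$, with norm at most $\|p\|$ on $[0,1]$. Its derivative at $s=1$ is $H_{U'}p$, and is bounded by polynomial interpolation.

(b) By (a) and (1), $\|p\|^2\asymp(\mathbb Ep)^2+\sum_v\|\partial_vp\|^2$. Induct on $d$. The map from coefficients to the numbers $\mathbb E\partial_\alpha p$ is triangular under inclusion, with unit diagonal.

(c) This is a matrix Poincaré inequality of the kind proved in [20]. Put $Q=\mathbb EM^2$. Applying (1) to $MQ^{1/2}$ gives $\operatorname{tr}Q^2\le\kappa\,\mathbb E\operatorname{tr}(\Gamma Q)$. Applying it to $M^2$, and using condition 2 to undo a spin flip, gives
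$$\mathbb E\|M^2-Q\|_{\rm HS}^2\le C\,\mathbb E\operatorname{tr}(M^2\Gamma).$$
Adding these bounds and using Cauchy–Schwarz proves the first claim. In the scalar case it gives $\|p-\mathbb Ep\|_{L^4}^2\le C\sum_v\|\partial_vp\|_{L^4}^2$. Induction on $d$ proves the $L^4$ bound. Applying that bound to powers of $p$ gives the others.

(d) The operator $H_U$ raises degree by at most $\Delta$. Hence
$$\|H_U^np\|\le(\Delta+1)^n\prod_{j<n}(d+j\Delta)\,\|p\|.$$
So the Taylor series of $e^{-tH_U}p$ converges uniformly over fields for $t\le t_0$, where $t_0$ does not depend on $d$. By (1), $\|e^{-tH_U}-\mathsf R_U\|\le e^{-t/\kappa}$. Compose finitely many truncated series.

(e) Take $P$ from (d) with $U=V$. Then $\varphi-P(H)\varphi=Hq$, where $q$ depends only on $B(\alpha,\deg P)$. For $R\ge\deg P$ we get $\langle Hq,F\rangle=\sum_v\langle D_vq,D_vF\rangle=0$. ∎

The next lemma follows from [15]. We include a short proof.

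**Lemma S3.** *Every function $f$ of $X$ is within $\varepsilon_d(\|f\|+\mathcal E(f)^{1/2})$ of a degree-$d$ polynomial in $X$, where $\varepsilon_d\to0$.*

*Proof.* Let $g\neq0$ be the residual of $f$ after projection onto these polynomials. Let $S$ contain each site of $I$ independently with probability $t$. Put $g_S=\mathbb E[g\mid X_S]$ and $\phi(t)=\mathbb E_S\|g_S\|^2$.

With $\Sigma_S=\sum_{v\in S}(g_S-g_{S\setminus v})$, we have $t\phi'=\mathbb E_S\langle g_S,\Sigma_S\rangle$. For $v\notin S$ put $h_v=g_{S\cup v}-g_S$. Expanding the square gives
$$\mathbb E_S\|\Sigma_S\|^2=t\phi'+t^2\phi''+\frac{t^2}{(1-t)^2}\,\mathbb E_S\sum_{u\ne v\notin S}\langle h_u,h_v\rangle .$$
By (1), the last expectation is at most $\kappa\,\mathbb E_S\sum_v\|h_v\|^2=\kappa(1-t)\phi'$.

Cauchy–Schwarz now shows that $\mathcal N=t\phi'/\phi$ satisfies $\mathcal N'\ge-\kappa\mathcal N/(1-t)$. Since $g_S=0$ for $|S|\le d$, we have $\mathcal N(0+)>d$. Hence $\mathcal N(t)\ge d(1-t)^\kappa$, and
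$$\phi(t)\le\|g\|^2\exp\big(-d(1-t)^{\kappa+1}/(\kappa+1)\big).$$
Let $Q=\mathbb E_S\,\mathbb E[\,\cdot\mid X_S]$, so that $0\preceq Q\preceq1$. By (1), $\langle f,(1-Q)f\rangle\le\kappa(1-t)\mathcal E(f)$. Therefore
$$\|g\|^2=\langle g,f\rangle\le\phi(t)^{1/2}\|f\|+\|g\|\big(\kappa(1-t)\mathcal E(f)\big)^{1/2}.$$
Take $t$ close to one, and then $d$ large. ∎

**Lemma S4.** *Let $g$ be a function of $Y$ and $f$ a function of $X$.*

*(a) $\mathcal E(\mathcal Kg)\le C(\|g\|^2-\|\mathcal Kg\|^2)$. Consequently $\lambda_1\le1-c$ for some $c>0$.*

*(b) $\max_v\|\partial_v\mathcal Kg\|\le\varepsilon(R)\|g\|+C_R\max_u\|\partial_ug\|$, where $\varepsilon(R)\to0$.*

*(c) If $0\le f\le1$ and $\mathbb Ef\ge\rho_0>0$, then $\mathbb E\log(1/\mathcal K^\dagger f)\le C(\rho_0)$.*

*Proof.* (a) Fix $X=x$. Flipping $x_v$ multiplies the conditional law of the other spins by a bounded density $\ell_v$ that depends only on the neighbors of $v$. Thus $2|\partial_v\mathcal Kg|=|\operatorname{Cov}(g,\ell_v\mid x)|$. By (1), $\operatorname{Var}(\sum_vc_v\ell_v\mid x)\le C|c|^2$. Duality gives $\sum_v|\partial_v\mathcal Kg|^2\le C\operatorname{Var}(g\mid x)$. For a subdominant singular function, this and (1) yield $\lambda_1^2\le C(1-\lambda_1^2)$.

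(b) Freeze the arguments of $g$ in $B(v,R+1)$. This changes $g$ by at most $C_R\max_u\|\partial_ug\|$. Apply Lemma S2(e) to the conditional covariance above.

(c) Split $I$ into $\Delta+1$ sets containing no adjacent sites. Starting from $z$, resample these sets in turn to get $Z'$. Put $F(z)=\mathbb E[f(Z')\mid z]$ and $L=\log(e/F)$. Since $\mathbb E[F\mid Y]=\mathcal K^\dagger f$, Jensen's inequality reduces the claim to bounding $\mathbb EL$.

Flipping $z_v$ multiplies the law of $Z'_I$ by a density $\ell_v\in[1/C,C]$. This density depends only on the independent random choices made within distance $\Delta+3$ of $v$. The $\ell_v$ thus split into boundedly many independent families. By Hoeffding's inequality, $\sum_vc_v(\ell_v-1)$ is uniformly sub-Gaussian for $|c|=1$. It follows that $\sum_v(\partial_vF)^2\le CF^2L$.

A flip changes $F$ by a bounded factor, so $\sum_v(\partial_vL)^2\le CL$. Then (1) gives $\operatorname{Var}L\le C\,\mathbb EL$. Finally, $L\le\log(2e/\rho_0)$ with probability at least $\rho_0/2$. These two facts bound $\mathbb EL$. ∎

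## 3 Singular functions are local sums

Take any sequence of fields with common parameters, indexed by $N$. All limits are taken along a fixed free ultrafilter, so every bounded real sequence converges. Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences of functions, modulo those whose norm tends to zero. Uniformly bounded operators act on it termwise.

From now on, a *polynomial* is a sequence of bounded degree and bounded norm. A *local sum* is a polynomial whose monomials have bounded diameter. Let $\mathcal L$ be the closure of the centered local sums in all the spins. Put
$$\mathcal F=\mathsf R_{V\setminus I}\mathsf R_{V\setminus J}\mathsf R_{V\setminus I},\qquad \lambda=\lim\lambda_1<1.$$
The operator $\mathcal F$ is positive semidefinite and has norm $\lambda^2$ on centered functions. By Lemma S2(d), it preserves $\mathcal L$.

Call a polynomial *separated* if there are $r$ and $R_N\to\infty$ such that no monomial contains two sites at a distance in $(r,R_N]$. Each monomial then splits uniquely into *clusters* of diameter at most $r$, more than $R_N$ apart.

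**Lemma S5.** *Every polynomial is a limit of separated polynomials in the same variables, of no larger degree.*

*Proof.* Let $t_j$ be the limit of $\sum(\mathbb E\partial_\alpha p)^2$ over sets $\alpha$ that contain two sites at distance $j$. Each set is counted at most $d^2$ times, so $\sum_jt_j<\infty$. Choose $r$ with $\sum_{j>r}t_j<\varepsilon$. Let $R_N\to\infty$ so slowly that sets containing a distance in $(r,R_N]$ carry mass at most $2\varepsilon$. The remaining family is closed under taking subsets. Apply Lemma S2(b). ∎

Define the *cluster derivative* by $\nabla_\gamma\chi_\alpha=\chi_{\alpha\setminus\gamma}$ if $\gamma$ is a cluster of $\alpha$, and by zero otherwise. For separated $p$,
$$\partial_vp=\sum_{\gamma\ni v}\chi_{\gamma\setminus v}\nabla_\gamma p,\qquad \|\partial_vp\|^2\asymp\sum_{\gamma\ni v}\|\nabla_\gamma p\|^2. \tag{S3}$$
For the second relation, note that $\nabla_\gamma p$ does not depend on $B(v,r)$, and that the conditional law on this ball is comparable to the uniform law.

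Write $\bar\chi_\gamma=\chi_\gamma-\mathbb E\chi_\gamma$ and $H_U\chi_\gamma=\sum_{\gamma'}L_{\gamma'\gamma}\bar\chi_{\gamma'}$. Only sets $\gamma'\subset B(\gamma,1)$ occur. For fixed $r$, the matrix $L$ therefore has bounded absolute row and column sums. On a product of distant clusters, $H_U$ obeys the Leibniz rule. So $H_Up$ is separated, and
$$\nabla H_Up=H_U\nabla p+L\nabla p. \tag{S4}$$

On two independent copies $(z',z)$ of the field, define
$$Ap=\sum_\gamma\bar\chi_\gamma(z')\,\nabla_\gamma p(z),\qquad h_p=\sum_\gamma(\mathbb E\nabla_\gamma p)\,\bar\chi_\gamma,\qquad \xi_p=Ap-h_p(z').$$
These have bounded norm by (1) and (S3). The function $\xi_p$ is centered in each copy.

**Lemma S6.** *Let $p$ be separated. Then $h_p$ is its orthogonal projection onto $\mathcal L$. If $\phi$ is continuous and $\phi(\mathcal F\otimes\mathcal F)\xi_p=0$, then $\phi(\mathcal F)(p-\mathbb Ep)\in\mathcal L$.*

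*Proof.* For separated $q$,
$$\langle Hq,p\rangle=\sum_v\sum_{\gamma,\gamma'\ni v}\mathbb E\big[(D_v\chi_\gamma\,D_v\chi_{\gamma'})(\nabla_\gamma q\,\nabla_{\gamma'}p)\big].$$
By Lemma S2(c,e), each expectation factorizes, with error $o(1)\|\nabla_\gamma q\|\|\nabla_{\gamma'}p\|$. These errors sum to $o(1)$. In the limit,
$$\langle Hq,p\rangle=\langle(H\otimes1)Aq,Ap\rangle. \tag{S5}$$
By Lemma S2(d), the functions $Hq$ are dense among centered polynomials. Those with $q$ a local sum are dense in $\mathcal L$. For such $q$, (S5) reads $\langle Hq,p\rangle=\langle Hq,h_p\rangle$, which proves the first claim.

Let $\mathbb G$ be the closure of the set of pairs $(p,Ap)$. By (S4), $AH_U=(H_U\otimes1+1\otimes H_U)A$. Apply Lemma S2(d), with the same $P$, to the field and to its double. This shows that $\mathbb G$ is invariant under $(\mathsf R_U,\mathsf R_U\otimes\mathsf R_U)$. It is therefore invariant under $(\phi(\mathcal F),\phi(\mathcal F\otimes\mathcal F))$.

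Starting from $(p-\mathbb Ep-h_p,\xi_p)$, we obtain $(\phi(\mathcal F)(p-\mathbb Ep-h_p),0)\in\mathbb G$. The first component is centered, and by (S5) it is orthogonal to every $Hq$. So it vanishes, and $\phi(\mathcal F)(p-\mathbb Ep)=\phi(\mathcal F)h_p\in\mathcal L$. ∎

**Proof of Theorem 2.** Suppose the theorem fails for some $\varepsilon$, and take counterexamples with $r=N$. They define a centered unit vector $v\in\mathcal H$ with $\mathcal Fv=s^2v$ and $s\ge\lambda^2+\varepsilon$. By Lemma S4(a), $\mathcal E(v)$ is bounded. By Lemmas S3 and S5, $v$ is a limit of centered separated polynomials $p$ in $X$.

Choose $\phi$ vanishing on $[0,\lambda^4]$ with $\phi(s^2)=1$. Since $\xi_p$ is centered in both copies, $\phi(\mathcal F\otimes\mathcal F)\xi_p=0$. Lemma S6 gives $v=\phi(\mathcal F)v\in\mathcal L$. Thus $v$ is the limit of the projections $h_p$, which are local sums in $X$. This contradicts the choice of counterexamples. ∎

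## 4 The Gaussian limit

Every countable family in $\mathcal H$ has a joint limit law. For bounded functions, polynomials and their limits, inner products agree with those of the limit law, by Lemma S2(c). We treat these elements as random variables.

Call an element *distributed* if $\max_v\|\partial_vf\|\to0$. Call a separated polynomial *flat* if
$$\max_\gamma\|\nabla_\gamma p\|\to0,\qquad \mathbb E\|\nabla^2p\|_{\rm op}^2\to0.$$
Flat polynomials are distributed and form a vector space. This space is preserved by $H$. Indeed, (S4) gives $\nabla^2Hp=H\nabla^2p+L\nabla^2p+\nabla^2p\,L^\top$, and Lemma S2(a) applies.

**Lemma S7.** *Flat polynomials are jointly Gaussian in the limit.*

*Proof.* Let $p$ be flat, and put $y=\nabla p$ and $M=\nabla^2p$. We first show that $\Gamma(p)=\sum_v(D_vp)^2$ concentrates.

Write $\Gamma(p)=y^\top\Theta y$, where $\Theta_{\gamma\gamma'}=\sum_vD_v\chi_\gamma D_v\chi_{\gamma'}$. This matrix has bounded operator norm, and flipping $z_u$ changes only its entries near $u$. By (S3),
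$$|\partial_u\Gamma(p)|\le C\sum_{\gamma\text{ near }u}\big(|(M\Theta y)_\gamma|+|M_{\gamma\cdot}|^2+y_\gamma^2\big).$$
Inequality (1) and Lemma S2(c) then give
$$\operatorname{Var}\Gamma(p)\le C\,\mathbb E\Big[\|M\|_{\rm op}^2\big(|y|^2+\|M\|_{\rm HS}^2\big)+\sum_\gamma y_\gamma^4\Big]\to0.$$
By polarization, $\Gamma(q,p)=\sum_vD_vq\,D_vp$ concentrates for any two flat polynomials.

Now let $p$ be centered. Lemma S2(d) gives a flat $q$ with $\|Hq-p\|\le\varepsilon$. Taylor expansion yields
$$\mathbb E[(Hq)e^{isp}]=is\,\mathbb E[\Gamma(q,p)e^{isp}]+O\Big(s^2\max_v\|\partial_vq\|\sum_v\|\partial_vp\|_{L^4}^2\Big).$$
The error tends to zero, and $\mathbb E\Gamma(q,p)=\langle Hq,p\rangle$. Letting $\varepsilon\to0$ shows that the limiting characteristic function solves $\varphi'(s)=-s\|p\|^2\varphi(s)$. This holds for every linear combination of centered flat polynomials. ∎

**Lemma S8.** *Every polynomial in $X$ of degree at most $d$ is a limit of polynomials of degree at most $d$ from the algebra generated by single spins of $X$ and flat polynomials in $X$.*

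*Proof.* Induct on $d$, and let $c=(c_\alpha)_{|\alpha|=d}$ be the top coefficients. By Lemma S2(b), $c$ is bounded in $\ell^2$, and any top coefficient vector $c'$ is carried by a polynomial of norm $O(|c'|)$. It therefore suffices to approximate $c$ by top coefficients from the algebra. We use orthogonal decomposition in the limiting $\ell^2$ space.

For $d=1$, a vector orthogonal to all single-coordinate sequences has $\max_v|c_v|\to0$. It defines a flat sum.

Let $d\ge2$. By induction and Lemma S2(c), we can approximate products of two polynomials of positive degrees summing to $d$. The top coefficients of such a product are $\sum_{\beta\sqcup\beta'=\alpha}a_\beta a'_{\beta'}$. So we may assume that $c$ is orthogonal to all of these. Then the matrix $(c_{\beta\sqcup\beta'})$, indexed by nonempty sets, has operator norm tending to zero.

In particular $\tau=\max_v|c_{\ni v}|\to0$, where $c_{\ni v}$ is the restriction to sets containing $v$. Against unit vectors $a,a'$, the entries with $\operatorname{dist}(\beta,\beta')\le R$ contribute at most
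$$C\sum_{\operatorname{dist}(u,v)\le R}|c_{\ni u}|\,|a_{\ni u}|\,|a'_{\ni v}|\le C_R\tau .$$
If $R_N\to\infty$ slowly, deleting these entries leaves the operator norm tending to zero.

As in Lemma S5, discard an arbitrarily small part of $c$ so that the rest is supported on separated sets. Split it according to the number $m$ of clusters. For $m=1$, centering gives a flat local sum.

For $m\ge2$, add monomials formed from fewer of the same clusters, to get a polynomial $p$ with $\mathbb E\nabla^jp=0$ for all $j<m$. This is a triangular system, and it leaves the top coefficients unchanged. By (1) and (S3), each $\nabla^jp$ has bounded norm.

Regard the tensor $\nabla^jp$, $j\ge2$, as a matrix by splitting its indices into two nonempty groups. We claim that every such matrix $M$ satisfies $\mathbb E\operatorname{tr}(MM^\top)^2\to0$.

For $j=m$, the matrix is constant. Up to bounded repetition of rows and columns, it is a submatrix of the matrix left after the deletion above. Its operator norm tends to zero and its Hilbert–Schmidt norm is bounded, so the claim holds.

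For $2\le j<m$, apply Lemma S2(c) to $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. By (S3),
$$\sum_v\partial_vM\,\partial_vM^\top\preceq C\sum_\gamma\nabla_\gamma M\,\nabla_\gamma M^\top,$$
and similarly for the transposes. The right sides come from matrices of $\nabla^{j+1}p$, so the claim follows by downward induction.

The case $j=2$ gives $\mathbb E\|\nabla^2p\|_{\rm op}^2\to0$. Since $\mathbb E\nabla p=0$, inequality (1) also gives $\max_\gamma\|\nabla_\gamma p\|\to0$. Thus $p$ is flat. ∎

Let $\mathcal P_X$ be the closure of the polynomials in $X$, and let $\mathcal G_X$ be the closure of the centered flat ones. Define $\mathcal P_Y$ and $\mathcal G_Y$ in the same way.

**Proposition S9.** *The spaces $\mathcal G_X,\mathcal G_Y$ are jointly Gaussian, and together they are independent of the family of single spins. The space $\mathcal P_X$ is the $L^2$ space generated by $\mathcal G_X$ and the single spins of $X$. Its distributed elements are exactly the functions of $\mathcal G_X$. The operator $\mathcal K$ takes values in $\mathcal P_X$ and preserves the property of being distributed.*

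*Proof.* Gaussianity and the description of $\mathcal P_X$ follow from Lemmas S7 and S8 and the density of polynomials in Gaussian $L^2$. The last assertion follows from Lemmas S3 and S4.

Let $\alpha$ be a bounded set of sites and put $U=B(\alpha,R)$. By (1), $\mathsf R_U$ fixes every distributed element. This includes all Lipschitz functions of flat polynomials, and hence all square-integrable functions of them. By Lemma S2(e), $\mathsf R_U$ sends any function of $Z_\alpha$ to its mean as $R\to\infty$. This proves independence.

Finally, approximate a distributed $f\in\mathcal P_X$ by a bounded Lipschitz function of some $X_\alpha$ and finitely many flat polynomials. Apply $\mathsf R_U$ and let $R\to\infty$. This removes $X_\alpha$ without increasing the error. ∎

Consequently $\mathcal K$ acts on these spaces as conditional expectation in the limit law. In particular, $\mathcal F$ preserves $\mathcal G_X$. Write $\mathcal F|_{\mathcal G_X}=\Lambda^2$. Let $e_*$ be the top of the essential spectrum of $\Lambda^2$, or zero if $\mathcal G_X$ is finite-dimensional.

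**Lemma S10.** *Every eigenvector of $\Lambda^2$ with eigenvalue greater than $e_*\lambda^2$ is a limit of flat local sums in $X$.*

*Proof.* Let $p$ be a flat polynomial in $X$, and put $y=\nabla p-\mathbb E\nabla p$. Its covariance matrix $\Sigma$ has bounded trace. By (1) and (S3), $\|\Sigma\|_{\rm op}\le C\,\mathbb E\|\nabla^2p\|_{\rm op}^2\to0$.

Let $\omega$ be continuous and vanish near $[0,e_*]$, so that $\omega(\mathcal F)$ has finite rank on $\mathcal G_X$. Define the bounded map $Tc=\omega(\mathcal F)\sum_\gamma c_\gamma\bar\chi_\gamma$. We claim that
$$\|(\omega(\mathcal F)\otimes1)\xi_p\|^2=\mathbb E\|Ty\|^2\to0.$$

Suppose not, and take independent copies $y^1,\dots,y^j$ of $y$. They have bounded fourth moments. So, with probability bounded below, all $|y^i|$ are bounded and all $\|Ty^i\|$ are bounded away from zero. Also $\max_\gamma|y^i_\gamma|\to0$ in probability, and
$$\mathbb E\langle Ty^1,Ty^2\rangle^2\le C\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\to0.$$
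Suitable realizations thus give $j$ flat local sums in $X$ whose images under $\omega(\mathcal F)$ are nonzero and orthogonal. As $j$ is arbitrary, this contradicts finite rank.

So $\xi_p$ has spectral support in $[0,e_*]$ in the first copy, and in $[0,\lambda^2]$ in the second. Repeat the proof of Theorem 2 with $\phi$ vanishing on $[0,e_*\lambda^2]$. The projections $h_p$ are flat because $p$ is. ∎

## 5 Proof of Theorem 3

For (a), it suffices to treat any sequence of fields and codes $f_N$ with $\max\mathcal I-\mathcal I(f_N)\to0$. A failure of the uniform statement would give such a sequence on which order $r=N$ fails. For (b), we likewise pass to a subsequence on which every fixed order eventually fails. In each case we find an approximation of fixed order.

*The limit model.* Project $f$ onto $\mathcal P_X$ in case (a), and onto the functions of $\mathcal G_X$ in case (b). Then average out the Gaussian variables in $\ker\Lambda$, and call the result $\tilde f$. It is a conditional expectation of $f$, so it is a code with frequencies $\rho$. By Proposition S9, $\mathcal K^\dagger\tilde f=\mathcal K^\dagger f=:u$. Strong convexity of the negative entropy gives
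$$\mathcal I(\tilde f)\ge\lim\mathcal I(f_N)+\tfrac\theta2\|f-\tilde f\|^2. \tag{S6}$$

Polar decomposition identifies $\mathcal G_X\ominus\ker\Lambda$ with the corresponding subspace of $\mathcal G_Y$, so that their cross-covariance is $\Lambda$. The functions $\tilde f$ and $u$ involve countably many spins $\sigma,\sigma'$ and a separable $\Lambda$-invariant subspace $\mathcal O$. If $e_*>0$, enlarge $\mathcal O$ so that $e_*$ stays in the essential spectrum of $\Lambda^2|_{\mathcal O}$. This is the setting of Proposition S1, with no side variables in case (b). Lemma S4(c) and Fatou's lemma give $\mathbb E\log(1/u_a)<\infty$.

*Optimality.* Any code in this model is an $L^2$ limit of Lipschitz codes of finitely many flat polynomials and spins. These are codes for the original fields, and in case (b) they are distributed. A small mixture with a constant code restores the frequencies $\rho$. The score is $L^2$-continuous, and conditioning on all of $Y$ can only raise it.

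So no model code scores more than $\lim\mathcal I(f_N)$. By (S6), $\tilde f$ is optimal in the model, and $f=\tilde f$ if $\theta>0$.

*Reduction to local sums.* Proposition S1 gives an optimal code $f^*$ that depends only on $\sigma$ and at most $k-1$ eigenvectors of $\Lambda$. Their squared eigenvalues are positive and at least $e_*$, so they exceed $e_*\lambda^2$. By Lemma S10, these eigenvectors are limits of local sums in $X$.

Therefore $f^*$ is within any given tolerance of an LN code of fixed order with frequencies $\rho$. This proves the first claim of (a). If $\theta>0$, then $f=f^*$, which proves the second.

*Part (b).* There are no side variables, so $\tilde f=f^*$ and the approximating codes are pure. It remains to show that $f=\tilde f$ when $\theta=0$. The positive score forces $\mathcal O\ne0$, so $\tilde f$ is a partition. Then $\|\tilde f\|=1\ge\|f\|$. Since $\tilde f$ is a projection of $f$, the two are equal.

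For coherence, project both codes, and choose $\mathcal O$ to carry both projections. Proposition S9 gives $\mathcal C(\tilde f,\tilde g)=\lim\mathcal C(f_N,g_N)$. The approximation argument above shows that this pair is optimal in the model. By the proof of Theorem 1, the two codes are the same partition, and it maximizes the quadratic score for $\Lambda^{1/2}$. Proposition S1 and Lemma S10, applied to both $X$ and $Y$, finish the proof. ∎

## 6 Weak dependence of the network example

Start (2) from independent fair spins. Assume that $|\beta_i|$, $|W_{ii}|$ and the number of nonzero entries in each row and column of $W$ are bounded. Assume also that $|W_{ij}|\le\eta$ for $i\ne j$. Conditions 1 and 2 hold for the graph that links spins occurring in a common transition probability.

For (1), fix the spins outside $U$. At rate one, resample the free spins in each block of $L$ consecutive times of one unit, truncating blocks at the ends of the trajectory. A single disagreement between two configurations is removed by $L$ blocks.

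If $\eta=0$, the units are independent nearest-neighbor chains with bounded interactions. Only the two abutting blocks can spread the disagreement. Coupling them site by site creates at most $C_0$ new disagreements on average, where $C_0$ does not depend on $L$.

Cross-couplings change each block law by $O(\eta L)$ in total variation, and one spin affects $O(L)$ blocks. The expected Hamming distance therefore changes at rate at most
$$-L+2C_0+O(\eta L^3).$$
This is at most $-1$ if $L$ is large and $\eta$ is then chosen small. Path coupling gives the block dynamics a spectral gap of at least one [21, Chapters 13–14]. By condition 2, the expected conditional variance in each block is at most $C_L$ times the sum of $\|D_vf\|^2$ over that block. This proves (1). ∎
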